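\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\W}{\mathsf{W}_1}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Phat}{\mathbb{P}^{\hat\psi_1(Z)}}

\title{An elementary proof of the minimax optimality of Flow Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\begin{center}
\begin{minipage}{0.8\textwidth}
Flow Matching with sufficiently large ReLU networks estimates a density of Besov smoothness $\alpha\in(0,1]$ on the $d$-dimensional cube at the rate $n^{-(1+\alpha)/(2\alpha+d)}\log^2 n$ in Wasserstein $1$ distance. Kunkel and Trabs derived this theorem from a bound for empirical processes over H\"older classes and from the approximation theory of networks in Sobolev norms. We give a short proof that needs neither. The flux of the empirical probability path is a sample mean, so one variance computation bounds the stochastic error. The approximating network is an explicit minimum of cones whose error is controlled on the whole space. The logarithmic factor disappears for $d\ge3$ and drops to $\log n$ for $d=2$. One further lemma yields the corresponding rates on a single-chart manifold.
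\end{minipage}
\end{center}
\textbf{Keywords:} Flow Matching, kernel density estimator, Wasserstein distance, minimax rate, ReLU networks\\
\textbf{MSC 2020:} 62G07, 62G20, 68T07

\section{Introduction}

A generative model turns a latent variable $Z$, which is easy to simulate, into an approximate sample from a distribution $\PP^*$ known only through $n$ observations. In Flow Matching \citep{lipman2023} this is done by an ordinary differential equation (ODE). Latent samples are joined to slightly perturbed observations by straight segments, and the vector field of the ODE is fitted to the velocities of these segments by least squares.

The unconstrained least squares solution generates a kernel density estimator (KDE). \citet{KT} used this KDE as a reference for the network estimator. Their main result, Theorem~3.7, states that Flow Matching attains the rate $n^{-(1+\alpha)/(2\alpha+d)}\log^2n$ in Wasserstein $1$ distance for densities in a ball of $B^\alpha_{1,\infty}$. No upper or lower bound on the density is required.

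In this work we give an elementary proof of that theorem. We keep their division of the error into the bias of the KDE, its stochastic error, and the distance from the network estimator to the KDE. The work lies in the last two terms, and we treat both differently.

For the stochastic error we follow the Flow Matching path. The empirical and the population path start from the same distribution, so the distance between their endpoints is at most the $L_1$-distance between their fluxes, the flux being velocity times density. The empirical velocity is a ratio of sums, but the empirical flux is an average of i.i.d.\ terms, and we only have to bound its variance. For the network we take a minimum of cones placed on a grid. Its Lipschitz constant, its size and its error at every point of $\R^d$ can be read off the formula. The table lists what these two observations replace.

\begin{center}
\small
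\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{0.17\textwidth}p{0.46\textwidth}p{0.27\textwidth}}
\hline
Step & \citet{KT} & This paper\\
\hline
Stochastic error & Smoothness of order $d/2$ of convolved test functions, separately for odd and even $d$, and the chaining bound of \citet{schreuder2020} & Variance of a sample mean\\
Network & Second derivatives of the vector field, rescaling, and the approximation theorem of \citet{guehring2020} on many unit cubes & First derivatives and the explicit formula \eqref{eq:cones}\\
Unbounded domain & Clipping of the network, bounds on trajectories, an invariant cube, Gaussian tail integrals & A finite fourth moment\\
\hline
\end{tabular}
\end{center}

Beyond calculus and elementary probability, the proof of the main theorem uses only Kantorovich duality, Gr\"onwall's lemma and Rademacher's theorem. The resulting bound has no logarithmic factor for $d\ge3$. We also recover their results for general kernels and for manifolds. The manifold case takes one additional lemma, which the main theorem does not use.

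\paragraph{Related work}
Besides the error decomposition, two ideas are taken from \citet{KT}: the Taylor argument for the bias, written here in integral form, and the use of network size to compensate an exponential stability constant. Stability bounds of this type go back to \citet{albergo2023} and \citet{benton2024}. Our derivation is a form of the Alekseev--Gr\"obner argument used in the latter paper.

Bounding a transport cost by the norm of a vector field with prescribed divergence is classical \citep{beckmann1952}. For random samples, \citet{ambrosio2019} obtain such a field from a Poisson equation and \citet{nilesweed2022} from wavelets. Short Fourier proofs of Wasserstein rates are due to \citet{bobkov2021} and \citet{divol2021}. The latter also remarks that, on the torus, a compactly supported kernel attains the smooth rate for densities bounded above and below; see \citet{divol2022} for manifolds. \citet{goldfeld2020} integrate a pointwise variance bound for the smoothed density. Applying that computation to the flux gains a factor of the bandwidth. Errors are also accumulated over noise levels in the analysis of diffusion models by \citet{oko2023}, and \citet{sadhu2021} obtain intrinsic-dimension bounds for Gaussian smoothing by entropy methods.

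The minimum of cones is the extension formula of \citet{mcshane1934}. Its use for ReLU approximation is known, see \citet[Section~3.1]{beck2022}, and \citet{huang2026} use finite minima of networks to obtain stable vector fields in conditional Flow Matching. \citet{gao2026} and \citet{gonzalez2026} prove nearly optimal Wasserstein $2$ rates for other network classes, in the first case of polynomial size. They assume that the density, respectively its ratio to the Gaussian density, is H\"older smooth and bounded below, so their results do not contain the theorem considered here.

\paragraph{Outline}
Section~\ref{sec:fm} defines the estimator. Section~\ref{sec:rates} states the stability bound and then the rates for the KDE, for Flow Matching with networks, and for manifolds. The proofs are collected in Section~\ref{sec:proofs}, where Section~\ref{sec:mainproof} contains the entire proof of the main theorem.

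\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_q$ for the $L_q$-norm with respect to Lebesgue measure, $\nabla$ for the gradient in space, and $e_j$ for the standard basis vectors. Let $\Omega$ be $[-1,1]^d$ or $\R^d$, let $\alpha\in(0,1]$ and $\Lambda>0$. A probability density $p$ on $\Omega$, extended by zero, belongs to $B^\alpha_{1,\infty}(\Lambda,\Omega)$ if
\[
\int_{\{x\,:\,x,\,x+h\in\Omega\}}|p(x+h)-p(x)|\dd x\le\Lambda|h|^\alpha\qquad\text{for all }h\in\R^d.
\]
The constants in $\lesssim$ and $O(\cdot)$ depend only on the fixed parameters of the problem: dimensions, smoothness class, kernel and geometry of the support. They never depend on $n$, the bandwidth, the network class, the sample or a test function. We set $\lambda_{k,n}=\log n$ for $k=2$ and $\lambda_{k,n}=1$ for $k\ge3$.

\section{Empirical Flow Matching}\label{sec:fm}

Let $d,n\ge2$. We observe i.i.d.\ $X_1^*,\dots,X_n^*\sim\PP^*$ with empirical measure $\PP_n$, where $\PP^*$ has support $\mathcal X\subset[-M,M]^d$ for some $M\ge1$. In the main theorem $M=1$. The latent variable $Z$ is independent of the sample and has density $K$. Fix a bandwidth $\sigma=\sigma_{\min}\in(0,1)$ and put
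\[
K_\sigma=\sigma^{-d}K(\cdot/\sigma),\qquad \sigma_t=1-(1-\sigma)t\ge\max\{1-t,\sigma\},\qquad t\in[0,1].
\]
For $y\in\R^d$, the segment $t\mapsto ty+\sigma_tZ$ runs from $Z$ to $y+\sigma Z$ with velocity $y-(1-\sigma)Z$. Its density at time $t$, and its velocity as a function of the position $x$, are
\[
p_t(x|y)=\sigma_t^{-d}K\Big(\frac{x-ty}{\sigma_t}\Big),\qquad v_t(x|y)=\frac{y-(1-\sigma)x}{\sigma_t}.
\]

Whenever the Flow Matching estimator is concerned, $K$ is the standard Gaussian density. This is the setting of \citet[Assumption~3.6]{KT}. Draw an independent index $I$ uniformly from $\{1,\dots,n\}$, let $\E_n$ denote expectation in $(I,Z)$ for a fixed sample, and set
\[
X_t=tX_I^*+\sigma_tZ,\qquad V=X_I^*-(1-\sigma)Z.
\]
Then $X_t$ has density $p^n_t=\frac1n\sum_ip_t(\cdot|X_i^*)$, and the law of $X_1$ is the KDE $K_\sigma*\PP_n$. The empirical conditional Flow Matching objective is
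\[
\tilde\Psi(v)=\int_0^1\E_n|v_t(X_t)-V|^2\dd t .
\]
Given a class $\mathcal N$ of vector fields, the estimator is the law $\Phat$ of $\hat\psi_1(Z)$ given the sample, where
\begin{equation}\label{eq:estimator}
\frac{\mathrm d}{\mathrm dt}\hat\psi_t(x)=\hat v_t(\hat\psi_t(x)),\qquad\hat\psi_0(x)=x,\qquad\hat v\in\operatorname*{argmin}_{v\in\mathcal N}\tilde\Psi(v),
\end{equation}
and the minimizer is chosen measurably. Remark~\ref{rem:main} covers the case where the minimum is not attained. By Bayes' formula,
\begin{equation}\label{eq:vn}
v^n_t(x)\coloneqq\E_n[V\mid X_t=x]=\frac{\sum_iv_t(x|X_i^*)\,p_t(x|X_i^*)}{\sum_ip_t(x|X_i^*)} .
\end{equation}
Since conditional expectation is an orthogonal projection,
\begin{equation}\label{eq:pyth}
\tilde\Psi(v)=\tilde\Psi(v^n)+\|v-v^n\|_{p^n}^2,\qquad\text{where}\quad\|w\|_{p^n}^2\coloneqq\int_0^1\E_n|w_t(X_t)|^2\dd t .
\end{equation}

\section{Rate of convergence}\label{sec:rates}

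The Wasserstein $1$ distance $\W(\mu,\nu)$ is the infimum of $\E|\xi-\eta|$ over all couplings $\xi\sim\mu$, $\eta\sim\nu$. For distributions with a finite first moment, Kantorovich duality \citep[Theorem~5.10]{villani2009} gives
\[
\W(\mu,\nu)=\sup_f\int f\dd(\mu-\nu),
\]
where $f$ ranges over the $1$-Lipschitz functions. By mollification, smooth $f$ with $|\nabla f|\le1$ suffice. We call these \emph{test functions}. The first result compares the estimator with the KDE.

\begin{theorem}\label{thm:stability}
Suppose that every $v\in\mathcal N$ is continuous and that $v_t$ is $\Gamma$-Lipschitz for all $t$. Then, for every sample,
\[
\W\big(K_\sigma*\PP_n,\Phat\big)\le e^{\Gamma}\inf_{v\in\mathcal N}\|v-v^n\|_{p^n}.
\]
\end{theorem}

It remains to bound the error of the KDE and to exhibit one network close to $v^n$.

\subsection{The KDE in Wasserstein distance}

We need no smoothness of the kernel. The following assumption clearly holds for the Gaussian density.

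\begin{assumption}\label{ass:kernel}
$K$ is a probability density with $\int zK(z)\dd z=0$, $\int|z|^{1+\alpha}K(z)\dd z<\infty$ and $\sum_Q\|K\mathbf 1_Q\|_2<\infty$, where $Q$ runs through the cubes $q+[0,1)^d$, $q\in\mathbb Z^d$.
\end{assumption}

\begin{theorem}\label{thm:kde}
Grant Assumption~\ref{ass:kernel}.
\begin{enumerate}
\item[(i)] If $\PP^*$ has a density in $B^\alpha_{1,\infty}(\Lambda,\Omega)$, where $\Omega=[-1,1]^d$ or $\Omega=\R^d$, then
\[
\W(\PP^*,K_\sigma*\PP^*)\lesssim\sigma^{1+\alpha}.
\]
\item[(ii)] Let $k\ge2$ be an integer such that, for every $s\in(0,1]$, the set $\mathcal X$ can be covered by $O(s^{-k})$ balls of radius $s$. The choice $k=d$ is always possible. Then
\[
\E\,\W(K_\sigma*\PP^*,K_\sigma*\PP_n)\lesssim\lambda_{k,n}\,\sigma^{1-k/2}n^{-1/2}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:kernel}
Adding the two bounds with $k=d$ gives Theorem~3.4 of \citet{KT}. The kernels there satisfy the same moment conditions and have integrable derivatives up to order $m=\lfloor d/2\rfloor+1$. Since $m\ge d/2$, the Sobolev embedding $\|K\mathbf 1_Q\|_2\le C_d\sum_{|\kappa|\le m}\int_Q|D^\kappa K|$ holds \citep[Theorem~4.12]{adams2003}. Summing over $Q$ verifies Assumption~\ref{ass:kernel}.
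\end{remark}

\subsection{Flow Matching with ReLU networks}

Let $\phi(a)=\max\{a,0\}$ act coordinatewise and put $\phi_b=\phi(\cdot-b)$. A ReLU network with $L$ hidden layers is a map $W_L\circ\phi_{b_L}\circ W_{L-1}\circ\dots\circ\phi_{b_1}\circ W_0$ with weight matrices $W_i$ and shift vectors $b_i$. The class $\mathsf{NN}(L,S,\Gamma)$ consists of the networks $v\colon[0,1]\times\R^d\to\R^d$ with at most $L$ hidden layers and at most $S$ nonzero parameters for which every $v_t$ is $\Gamma$-Lipschitz.

\begin{lemma}\label{lem:net}
There is a constant $c$, depending only on $d$, with the following property. If
\begin{equation}\label{eq:size}
\Gamma\ge2dM^2\sigma^{-3},\qquad L\ge c\,\Gamma,\qquad S\ge e^{c\Gamma},
\end{equation}
then for every sample there is $\tilde v\in\mathsf{NN}(L,S,\Gamma)$ with
\[
|\tilde v_t(x)-v_t^n(x)|\lesssim\sigma^{-4}e^{-2\Gamma}(1+|x|^2)\qquad\text{for all }(t,x)\in[0,1]\times\R^d .
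\]
\end{lemma}

Together with the two preceding theorems, this gives the main result.

\begin{theorem}\label{thm:main}
Let $d,n\ge2$, $\alpha\in(0,1]$, $\Lambda>0$, and let $\PP^*$ have a density in $B^\alpha_{1,\infty}(\Lambda,[-1,1]^d)$. Set $\sigma=n^{-1/(2\alpha+d)}$ and let $\mathcal N=\mathsf{NN}(L,S,\Gamma)$ satisfy \eqref{eq:size} with $M=1$. Then the estimator \eqref{eq:estimator} obeys
\[
\E\,\W\big(\PP^*,\Phat\big)\lesssim n^{-\frac{1+\alpha}{2\alpha+d}}\cdot
\begin{cases}\log n,&d=2,\\ 1,&d\ge3.\end{cases}
\]
\end{theorem}

\begin{remark}\label{rem:main}\leavevmode
\begin{enumerate}
\item Theorem~\ref{thm:main} contains Theorem~3.7 of \citet{KT}. Their Lipschitz bound, specified in their Remark~3.8, is $\Gamma_n=(2d+1)\sigma^{-3}+\frac12=\Theta(n^{3/(2\alpha+d)})$. With $L_n=\Theta(n^\ell)$ and $S_n=\Theta(\exp(n^\ell))$ for any $\ell>3/(2\alpha+d)$, condition \eqref{eq:size} holds for all large $n$.
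\item For $d\ge3$ the rate equals that of the minimax lower bound of \citet[Theorem~3]{nilesweed2022}.
\item The result also holds for any $\hat v\in\mathcal N$ with $\tilde\Psi(\hat v)\le\inf_{\mathcal N}\tilde\Psi+e^{-4\Gamma}$. By \eqref{eq:pyth}, this adds at most $e^{-\Gamma}$ to the bound in Theorem~\ref{thm:stability}.
\item As in the original theorem, the networks are exponentially large and the ODE is solved exactly. We have not optimized the constant $c$.
\end{enumerate}
\end{remark}

\subsection{Distributions on a manifold}

The following setting includes that of \citet[Section~3.3]{KT}.

\begin{assumption}\label{ass:manifold}
Let $2\le d'<d$, and let $g$ be a $C^2$ diffeomorphism from $\R^{d'}$ onto a closed submanifold $\mathcal M\subset\R^d$. The derivatives $Dg$ and $D^2g$ are bounded, and the smallest singular value of $Dg$ is bounded away from zero. The reach $\tau$ of $\mathcal M$ is positive, so every point at distance less than $\tau$ from $\mathcal M$ has a unique nearest point in $\mathcal M$. Finally, $\PP^*$ is the law of $g(Y)$, where $Y$ has a density in $B^\alpha_{1,\infty}(\Lambda,[-1,1]^{d'})$.
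\end{assumption}

Fix $0<r<\tau$. Let $\pi$ be the nearest point projection onto $\mathcal M$ on the tube $B(\mathcal M,r)$ of radius $r$, and let $\pi=0$ outside the tube. Although $\pi$ is discontinuous, the error after projection is controlled by the distance to $K_\sigma*\PP^*$ in the ambient space.

\begin{lemma}\label{lem:manifold}
Under Assumptions~\ref{ass:kernel} and~\ref{ass:manifold}, uniformly over all distributions $\nu$ on $\R^d$ with a finite first moment,
\[
\W(\PP^*,\pi_\#\nu)\lesssim\sigma^{1+\alpha}+\W(K_\sigma*\PP^*,\nu).
\]
\end{lemma}

The lemma takes the place of Theorem~\ref{thm:kde}(i) for both estimators.

\begin{theorem}\label{thm:manifold}
Under Assumptions~\ref{ass:kernel} and~\ref{ass:manifold},
\[
\E\,\W\big(\PP^*,\pi_\#(K_\sigma*\PP_n)\big)\lesssim\sigma^{1+\alpha}+\lambda_{d',n}\,\sigma^{1-d'/2}n^{-1/2}.
\]
If $K$ is standard Gaussian, $\sigma=n^{-1/(2\alpha+d')}$ and $\mathcal N=\mathsf{NN}(L,S,\Gamma)$ satisfies \eqref{eq:size}, then
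\[
\E\,\W\big(\PP^*,\pi_\#\Phat\big)\lesssim\lambda_{d',n}\,n^{-\frac{1+\alpha}{2\alpha+d'}}.
\]
\end{theorem}

This recovers Theorems~3.10 and~3.11 of \citet{KT}. The statement of the latter prints $d$ in the exponent of $\Gamma_n$. Its proof works with $\Gamma_n$ of order $\sigma^{-3}=n^{3/(2\alpha+d')}$, and that is the version obtained here.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of the main theorem}\label{sec:mainproof}

\begin{proof}[Proof of Theorem~\ref{thm:stability}]
Fix the sample and a test function $f$. Put $F(t,x)=f(z_1)$, where $z$ solves $\dot z_s=\hat v_s(z_s)$ with $z_t=x$. By Gr\"onwall's lemma, $F$ is $e^\Gamma$-Lipschitz in $x$. It is constant along solutions, whose speed is locally bounded, so it is locally Lipschitz in $(t,x)$. By Rademacher's theorem it is therefore differentiable outside a null set, and there $\partial_tF=-\hat v\cdot\nabla F$. Each $X_t$ has a density, so almost surely $(t,X_t)$ avoids this null set for almost all $t$. The chain rule gives
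\[
f(X_1)-f(\hat\psi_1(Z))=F(1,X_1)-F(0,X_0)=\int_0^1\nabla F(t,X_t)\cdot\big(V-\hat v_t(X_t)\big)\dd t .
\]
Apply $\E_n$. Conditioning on $X_t$ replaces $V$ by $v^n_t(X_t)$, so the result is at most $e^\Gamma\|\hat v-v^n\|_{p^n}$. By \eqref{eq:pyth}, $\hat v$ minimizes this norm over $\mathcal N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kde}]
\underline{Bias.} The density $p$ of $X\sim\PP^*$ satisfies
\begin{equation}\label{eq:shift}
\|p(\cdot+h)-p\|_1\lesssim|h|^\alpha\qquad\text{for all }h\in\R^d.
\end{equation}
For $\Omega=\R^d$ this is the definition. For the cube we must account for the boundary. By the triangle inequality and $\|p\|_1=1$, it suffices to consider $h=se_j$ with $0<s\le1$, and to bound the mass within distance $s$ of a face. Starting at that face, cut the cube into $\lfloor2/s\rfloor\ge1/s$ consecutive slabs of width $s$ and a remainder. The masses $m_i$ of the slabs satisfy
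\[
m_1\le\min_im_i+\sum_i|m_{i+1}-m_i|\le s+\Lambda s^\alpha,
\]
which proves \eqref{eq:shift}. Consequently, for every $u\in\R^d$ and every $C^1$ function $f$ with bounded gradient,
\begin{equation}\label{eq:taylor}
\big|\E[f(X+u)-f(X)-u\cdot\nabla f(X)]\big|
=\Big|\int_0^1\!\!\int u\cdot\nabla f(x)\,\big(p(x-tu)-p(x)\big)\dd x\dd t\Big|
\lesssim\|\nabla f\|_\infty|u|^{1+\alpha}.
\end{equation}
Insert $u=\sigma Z$ and average over $Z$. The linear term vanishes because $\E Z=0$, and (i) follows.

\medskip\noindent
\underline{Stochastic error.} Suppose first that $K$ is any square integrable probability density that vanishes outside $[0,1]^d$. The constants in this step do not depend on $K$. Define the flux $j_t(x|y)=v_t(x|y)\,p_t(x|y)$. Differentiating a test function along the segment $ty+\sigma_tZ$ gives
\[
\E f(y+\sigma Z)-\E f(Z)=\int_0^1\!\!\int\nabla f(x)\cdot j_t(x|y)\dd x\dd t .
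\]
Integrate in $y$ against $\PP_n-\PP^*$. The term $\E f(Z)$ drops out, so
\[
\W(K_\sigma*\PP^*,K_\sigma*\PP_n)\le\int_0^1\|\Delta_t\|_1\dd t,\qquad
\Delta_t\coloneqq\frac1n\sum_{i=1}^n\big(j_t(\cdot|X_i^*)-\E j_t(\cdot|X_i^*)\big).
\]
For $y\in\mathcal X$ the velocity $y-(1-\sigma)Z$ is bounded, hence $|j_t(x|y)|\lesssim p_t(x|y)$. Therefore $\|\Delta_t\|_1\lesssim1\le\|K\|_2$ and, by independence,
\[
\E\|\Delta_t\|_2^2\le\frac1n\,\E\|j_t(\cdot|X_1^*)\|_2^2\lesssim\frac{\|K\|_2^2}{n\sigma_t^d}.
\]
Moreover, $\Delta_t$ vanishes outside $t\mathcal X+[0,\sigma_t]^d$. Covering $\mathcal X$ by balls of radius $\sigma_t$ shows that this set has volume $O(\sigma_t^{d-k})$. The Cauchy--Schwarz inequality now yields
\begin{equation}\label{eq:integral}
\E\,\W(K_\sigma*\PP^*,K_\sigma*\PP_n)\lesssim\|K\|_2\int_0^1\min\big\{1,(n\sigma_t^k)^{-1/2}\big\}\dd t .
\end{equation}
As $\sigma_t\ge\max\{1-t,\sigma\}$, the integral is at most $3\sigma^{1-k/2}n^{-1/2}$ for $k\ge3$ and at most $(1+\frac12\log n)\,n^{-1/2}$ for $k=2$.

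A general $K$ is the mixture of the densities $K\mathbf 1_Q/a_Q$ with weights $a_Q=\int_QK$, where cubes with $a_Q=0$ are omitted. Translating the kernel moves both measures by the same vector, so \eqref{eq:integral} applies to each component. Since $\W$ is jointly convex, \eqref{eq:integral} holds for $K$ with $\sum_Q\|K\mathbf 1_Q\|_2$ in place of $\|K\|_2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:net}]
\underline{Derivatives.} For the Gaussian kernel, \eqref{eq:vn} reads
\[
v^n_t(x)=\frac{\sum_iw_iX_i^*-(1-\sigma)x}{\sigma_t},\qquad
w_i=\frac{e^{\theta_i}}{\sum_{i'}e^{\theta_{i'}}},\qquad
\theta_i=\frac{t\,x\cdot X_i^*-t^2|X_i^*|^2/2}{\sigma_t^2}.
\]
For any first partial derivative $\partial$ and any coordinate $l$, the quantity $\partial\sum_iw_iX^*_{i,l}$ is the covariance of $X^*_{i,l}$ and $\partial\theta_i$ under the weights $w_i$. Its modulus is thus at most $M\max_i|\partial\theta_i|$. We have $|\partial_{x_j}\theta_i|\le M\sigma^{-2}$ and $|\partial_t\theta_i|\lesssim(1+|x|)\sigma^{-3}$. Hence each coordinate $h(t,x)$ of $v^n_t(x)$ satisfies
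\[
|\partial_{x_j}h|\le\gamma\coloneqq2M^2\sigma^{-3},\qquad|\partial_th|\lesssim(1+|x|)\sigma^{-4}.
\]

\noindent
\underline{Construction.} Let $R=\lceil e^{2\Gamma}\rceil$, and let $\beta\lesssim R\sigma^{-4}$ bound $|\partial_th|$ on $[0,1]\times[-R,R]^d$. Let $G$ be the set of points $(s,y)$ of this box with $s\in R^{-2}\mathbb Z$ and $y\in R^{-1}\mathbb Z^d$. Define the corresponding coordinate of $\tilde v$ by
\begin{equation}\label{eq:cones}
\tilde h(t,x)=\min_{(s,y)\in G}\big\{h(s,y)+\delta_{s,y}(t,x)\big\},\qquad
\delta_{s,y}(t,x)=\beta|t-s|+\gamma\sum_{j=1}^d|x_j-y_j|.
\end{equation}
Each $\tilde h$ is $\sqrt d\,\gamma$-Lipschitz in $x$, so $\tilde v_t$ has Lipschitz constant at most $d\gamma\le\Gamma$.

For every $(t,x)\in[0,1]\times\R^d$ and $(s,y)\in G$, passing through $(t,y)$ shows that $|h(t,x)-h(s,y)|\le\delta_{s,y}(t,x)$. A grid point nearest to $(t,x)$ satisfies $|t-s|\le R^{-2}$ and $|x_j-y_j|\le(1+x_j^2)/R$. Indeed, $|x_j-y_j|$ is at most $1/R$ if $|x_j|\le R$, and at most $|x_j|\le x_j^2/R$ otherwise. Thus
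\[
0\le\tilde h(t,x)-h(t,x)\le2\min_{(s,y)\in G}\delta_{s,y}(t,x)\lesssim\frac{1+|x|^2}{R\sigma^4}.
\]

\noindent
\underline{Size.} We use the identities
\[
1=\phi(1),\qquad|a|=\phi(a)+\phi(-a),\qquad\min\{a,b\}=\phi(a)-\phi(-a)-\phi(a-b).
\]
By the first two, each cone in \eqref{eq:cones} is a linear combination of $2d+3$ units of a first hidden layer. By the third, the minimum is computed by a binary tree of $\lceil\log_2\#G\rceil$ further layers, where cones are repeated to fill the tree. With the $d$ coordinates in parallel, the network has at most $C_d\,\#G$ nonzero parameters. Since $\#G\le(3R^2)^{d+1}$, it belongs to $\mathsf{NN}(L,S,\Gamma)$ once $c=c(d)$ is large enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $\E_n|X_t|^4\lesssim1$ and $e^{-\Gamma}\le2\Gamma^{-2}\le\sigma^6$. Theorem~\ref{thm:stability} and Lemma~\ref{lem:net} therefore give, for every sample in $[-M,M]^d$,
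\begin{equation}\label{eq:neterror}
\W\big(K_\sigma*\PP_n,\Phat\big)\lesssim\sigma^{-4}e^{-\Gamma}\le\sigma^2\le\sigma^{1+\alpha}.
\end{equation}
By the triangle inequality and Theorem~\ref{thm:kde} with $k=d$,
\[
\E\,\W\big(\PP^*,\Phat\big)\lesssim\sigma^{1+\alpha}+\lambda_{d,n}\,\sigma^{1-d/2}n^{-1/2}.
\]
Since $n^{-1/2}=\sigma^{\alpha+d/2}$, the right-hand side equals $(1+\lambda_{d,n})\,n^{-\frac{1+\alpha}{2\alpha+d}}$.
\end{proof}

\subsection{Proofs for the manifold case}

We use two facts on sets of positive reach \citep[Theorem~4.8(8) and~(12)]{federer1959}. First, $\pi$ is Lipschitz on $B(\mathcal M,r)$ with constant $(1-r/\tau)^{-1}$. Second, $\pi(x+w)=x$ whenever $x\in\mathcal M$ and $w$ is normal to $\mathcal M$ at $x$ with $|w|<r$.

\begin{proof}[Proof of Lemma~\ref{lem:manifold}]
Put $A=(Dg^\top Dg)^{-1}Dg^\top$ and $N=I_d-Dg\,A$. Then $N(y)$ is the orthogonal projection onto the normal space at $g(y)$. By Assumption~\ref{ass:manifold}, $A$ and $N$ are bounded $C^1$ functions with bounded derivatives. Let $Y'=Y+\sigma A(Y)Z$, with $Z$ independent of $Y$.

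\medskip\noindent
\underline{Reduction to the chart.} Let $y\in[-1,1]^{d'}$, $u,x\in\R^d$ and $y'=y+A(y)u$. We claim that
\begin{equation}\label{eq:projection}
|\pi(x)-g(y')|\lesssim|x-g(y)-u|+|u|^{1+\alpha}.
\end{equation}
Suppose that $|u|<r$ and $x\in B(\mathcal M,r)$. The point $z=g(y')+N(y')u$ lies in the tube and $\pi(z)=g(y')$. By Taylor's formula,
\[
z=g(y)+Dg(y)A(y)u+N(y)u+O(|u|^2)=g(y)+u+O(|u|^2),
\]
so the Lipschitz property of $\pi$ gives \eqref{eq:projection}. In the remaining case $|x-g(y)-u|+|u|\ge r$, so the right-hand side of \eqref{eq:projection} is bounded away from zero. The crude bound $|\pi(x)|+|g(y')|\lesssim1+|x-g(y)-u|+|u|$ then suffices.

Apply \eqref{eq:projection} with $y=Y$, $u=\sigma Z$ and a random point $x\sim\nu$ coupled optimally with $g(Y)+\sigma Z$. As $g$ is Lipschitz,
\[
\W(\PP^*,\pi_\#\nu)\lesssim\W(\PP^Y,\PP^{Y'})+\W(K_\sigma*\PP^*,\nu)+\sigma^{1+\alpha}.
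\]

\noindent
\underline{Bias in the chart.} It remains to show $\W(\PP^Y,\PP^{Y'})\lesssim\sigma^{1+\alpha}$. For a test function $f$ on $\R^{d'}$ and $u\in\R^d\setminus\{0\}$, put
\[
s=|u|,\qquad a(y)=A(y)u,\qquad\rho(y)=f(y+a(y))-f(y)-a(y)\cdot\nabla f(y).
\]
As in the proof of Theorem~\ref{thm:kde}(i), it is enough to prove $|\E\rho(Y)|\lesssim s^{1+\alpha}$ and to average over $u=\sigma Z$. For $s>1$ this follows from $|\rho|\lesssim s$. For $s\le1$ we write $\rho$ as a divergence plus a small remainder. Set
\[
H(y)=\int_0^1\big(f(y+ta(y))-f(y)\big)\dd t .
\]
Both $a$ and $Da$ are $O(s)$. Hence $|H|\lesssim s$, $|\nabla H|\lesssim1$ and
\[
\operatorname{div}(Ha)=\int_0^1\nabla f(y+ta)\cdot(a+t\,Da\,a)\dd t-a\cdot\nabla f+H\operatorname{div}a=\rho+O(s^2).
\]
Each component $J=Ha_j$ is $C^1$ with $\|J\|_\infty\lesssim s^2$ and $\|\nabla J\|_\infty\lesssim s$. Apply \eqref{eq:taylor} and then \eqref{eq:shift} to the density of $Y$, with the shift $se_j$:
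\[
s\,|\E\,\partial_jJ(Y)|\lesssim\big|\E[J(Y+se_j)-J(Y)]\big|+\|\nabla J\|_\infty s^{1+\alpha}
\lesssim\|J\|_\infty s^\alpha+\|\nabla J\|_\infty s^{1+\alpha}\lesssim s^{2+\alpha}.
\]
Dividing by $s$ and summing over $j$ gives $|\E\rho(Y)|\lesssim s^{1+\alpha}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:manifold}]
The support $\mathcal X$ lies in a Lipschitz image of $[-1,1]^{d'}$, so Theorem~\ref{thm:kde}(ii) applies with $k=d'$. Lemma~\ref{lem:manifold} with $\nu=K_\sigma*\PP_n$ gives the first claim. For the second, take $\nu=\Phat$ and add \eqref{eq:neterror}, which did not require $\PP^*$ to have a density.
\end{proof}

\end{document}
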